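\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Existence and Width of Root-$N$ Confidence Bands\\
for Partially Observed Functional Time Series}
\author{Claude}
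\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the mean of a partially observed functional time series admits simultaneous confidence bands of width $N^{-1/2}$. The noise is sub-Gaussian relative to the known kernel $K$ of a continuous Gaussian process, and the mean lies in a ball of the reproducing kernel Hilbert space of $K$. The observation sets are stationary, summably $\psi$-mixing and independent of the curves. The law of a single set is arbitrary, and it may miss every given point almost surely. From $K$ and this law we build one Gaussian process. Root-$N$ bands exist, by any method, if and only if this process is bounded. If it is continuous and the noise is stationary and weakly dependent, with a non-zero limit process, we construct asymptotically exact bands that use neither the noise covariance nor the law of the sets. As control variates are added, their widths approach a limit which no valid band can improve when the noise is Gaussian and uniformly non-degenerate relative to $K$. We evaluate the criterion in two cases. A lower bound on the observation probabilities always suffices, and we find the sharp worst-case price of missingness. For Brownian-type noise and stationary sensor outages, root-$N$ bands exist exactly when a L\'evy process determined by the outage lengths has jointly continuous local times.
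\end{abstract}

\section{Introduction}

Suppose that curves $X_1,\dots,X_N$ share a mean function $\mu$, and that $X_i$ is recorded only on a random set $\Ob_i$. A sensor that fails and is repaired is the standard example. Under the usual regularity conditions, complete curves give a simultaneous confidence band (SCB) for $\mu$ of width $N^{-1/2}$. This article asks which kinds of missingness preserve that rate, and how narrow the band can be.

Inference for partially observed curves is mostly based on the available-case mean, which averages at each point $t$ the curves recorded there \citep{kraus15,kraus19}. \citet{bk} use it to build SCBs when both the curves and the sets are serially dependent. They interpolate between intervals on a grid and so avoid a functional central limit theorem; a later construction that also avoids one is \citet{fair}. In their supplement, Bastian and Kutta raise the problem of characterizing when root-$N$ bands are possible. They solve it for bands centered at the empirical mean, with details for complete curves: the Gaussian limit of that estimator has to be bounded. Two questions remain. Another estimator might succeed where the empirical mean fails, or give a narrower band where it succeeds. Moreover, the available-case mean needs $\pi(t):=\PR(t\in\Ob_i)>0$, and it is unclear whether the statistical problem does. Results covering all estimators are known for particular designs with measurement error, such as grids and independent sampling points \citep{caiyuan,berger}. They do not cover general observation sets.

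We study curves whose regularity is described by a known kernel $K$. The noise is sub-Gaussian relative to $K$, and $\mu$ lies in a ball of the reproducing kernel Hilbert space. The sets are summably $\psi$-mixing and independent of the curves, with no restriction on their marginal law. \textit{The first result is that, in this model, root-$N$ bands exist if and only if a single Gaussian process $G$ is bounded} (Theorem \ref{t:main}). The covariance of $G$ is the inverse of the expected projection onto the observed part of a curve. Necessity follows from a classical information argument. The substance is that no further obstruction exists, although the inverse is typically unbounded and the law of the sets is unknown.

\textit{The second result identifies the optimal width} (Theorem \ref{t:exact}). If $G$ is continuous and the noise is stationary and weakly dependent, with a non-zero limit process, we obtain asymptotically exact bands. They borrow information within and across curves without knowing the noise covariance. Their widths come arbitrarily close to a bound that applies to every valid band when the noise is Gaussian and uniformly non-degenerate. The gain over the available-case mean can be arbitrarily large, even in the outage model of \citet{bk}.

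\textit{The third result consists of two evaluations of the criterion.} If $\pi\ge\pi_0>0$, then $G$ is continuous however irregular the sets are, and missingness costs at most a factor of order $\{\log(e/\pi_0)/\pi_0\}^{1/2}$ (Theorem \ref{t:price}). Positivity is far from necessary. For Brownian-type noise and stationary outages we give an integral test in terms of the outage lengths (Theorem \ref{t:outage}). It admits sensors that are off at almost every instant. It also exhibits schemes under which every value $\mu(t)$ can be estimated at rate $N^{-1/2}$ while no band of that width exists.

Section \ref{sec:theory} contains the model, the procedures and the results. All proofs are in the Supplement.

\subsection{Notation}
The domain $T$ is a compact metric space, for instance $[0,1]$. The space $\mathcal C(T)$ of continuous functions carries the supremum norm $|\cdot|_\infty$, and $\|Z\|_q$ is the $q$-norm of a random variable. We write $a\lesssim b$ for an inequality up to a constant, and $a\asymp b$ if it holds in both directions.

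Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent centered Gaussian elements of $\mathcal C(T)$ with covariance $K$. Put $K_t=K(t,\cdot)$, and let $\HH$ be the reproducing kernel Hilbert space, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. For $u=\sum_ja_jK_{s_j}$ and a function $x$ we write $x[u]=\sum_ja_jx(s_j)$.

Fix a dense sequence $(t_l)$ in $T$. Let $I_jf=\sum_l\varphi_{j,l}f(t_l)$, where $(\varphi_{j,l})_l$ is a finite continuous partition of unity and $\varphi_{j,l}$ is supported within distance $1/j$ of $t_l$. Fix also measurable selections $\tau_l(\Ob)$, $l\ge1$, that are dense in each non-empty closed set $\Ob$, and put $K_{\tau_l(\emptyset)}=0$.

\section{Mathematical Theory}\label{sec:theory}

We first settle the existence of root-$N$ bands. We then turn to exact coverage and optimal width, and finally evaluate the criterion.

\subsection{Existence of root-$N$ confidence bands}

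The data are random closed sets $\Ob_1,\dots,\Ob_N\subset T$ and the values
\[
X_i(t)=\mu(t)+\varepsilon_i(t),\qquad t\in\Ob_i,
\]
of continuous random functions. By continuity, closedness of the sets is no restriction. We impose the following assumptions.
\begin{enumerate}
\item[(A)] (Regularity of the curves) For some $L>0$ we have $\|\mu\|\le L$ and
\[
\E\exp\Big(\sum_{i=1}^N\varepsilon_i[u_i]\Big)\le\exp\Big(\frac{L^2}2\sum_{i=1}^N\|u_i\|^2\Big)
\]
for all $N$ and all $u_1,\dots,u_N$ in the linear span of the $K_t$.
\item[(B)] (Observation sets) The sequence $\mathbf O=(\Ob_i)_{i\in\Z}$ is stationary and independent of the noise, and $\sum_j\min\{1,\psi(j)\}<\infty$. Here $\psi(j)$ is the supremum of $|\PR(B\cap B')/(\PR(B)\PR(B'))-1|$ over non-null events $B\in\sigma(\Ob_i:i\le0)$ and $B'\in\sigma(\Ob_i:i\ge j)$.
\end{enumerate}
Under (A), $\varepsilon_i[u]$ extends by continuity in $L^2$ to all $u\in\HH$, and to square integrable $\HH$-valued functions of $\mathbf O$.

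\begin{rem}(Discussion of Assumptions)
The kernel $K$ bounds the roughness of the curves and need not be their covariance. For jointly Gaussian noise, (A) says that the covariance of the whole sample is dominated by that of $L\zeta_1,\dots,L\zeta_N$. For $K(s,t)=e^{-|s-t|}$ on $[0,1]$, the space $\HH$ is the Sobolev space $H^1[0,1]$, and a stationary Ornstein--Uhlenbeck process cut into days is admissible noise. Some condition on $\mu$ is unavoidable, since a given point may never be observed. Assumption (A) is more demanding on the tails than the fourth moment condition of \citet{bk}, and it does not allow every H\"older continuous mean.

Assumption (B) restricts only the serial dependence. It holds for independent or finitely dependent sets with any law. It also holds for a stationary sensor with exponential times to failure and repair, because a two-state Markov chain has exponentially decreasing $\psi(j)$.
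\end{rem}

Let $\Pi_i$ be the orthogonal projection onto $\HH_i$, the closed span of $\{K_t:t\in\Ob_i\}$. Thus $\|\Pi_if\|$ is the smallest norm of a function that agrees with $f$ on $\Ob_i$. Define
\[
Af:=\E\,\Pi_0f,\qquad \En(f):=\E\|\Pi_0f\|^2=\ip f{Af},\qquad
d(k):=\sup\{\ip kf:\En(f)\le1\}.
\]
Let $\UU$ be the Hilbert space of square integrable $\HH$-valued functions $u$ of $\mathbf O$ with $u\in\HH_0$ almost surely. We write $u_i$ for $u$ evaluated at $(\Ob_{i+j})_{j\in\Z}$. Let $\DD$ be the closure of $\{\Pi_0f:f\in\HH\}$ in $\UU$, so that $\DD^\perp=\{u\in\UU:\E u=0\}$. If $d(k)<\infty$, the Riesz theorem gives a unique $\gamma[k]\in\DD$ with $\E\gamma[k]=k$, and its norm is $d(k)$. In particular, $\gamma_t:=\gamma[K_t]$ is the smallest random weight for which $X_0[\gamma_t]$ is unbiased for $\mu(t)$.

Let $G[k]$ be the centered Gaussian process with covariance $\ip{\gamma[k]}{\gamma[k']}_\UU$, and put
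\[
G(t):=G[K_t],\qquad \g:=\sup_{S\subset T\text{ finite}}\E\max_{t\in S}|G(t)|.
\]
We set $\g=\infty$ if $d(K_t)=\infty$ for some $t$. We call $G$ \emph{bounded} if $\g<\infty$, and \emph{continuous} if it is defined on all of $T$ and has a version in $\mathcal C(T)$. For complete curves, $G$ has the law of $\zeta$.

The weights $\gamma_t$ depend on the unknown law of the sets, so we choose weights from the sets actually seen. On $\HH_1\times\dots\times\HH_N$ put $\|V\|_{(N)}^2=N^{-1}\sum_i\|V_i\|^2$ and $\bar V=N^{-1}\sum_iV_i$. A \emph{weighting} is a finite sum $U_t=\sum_l\varphi_l(t)V^{(l)}$ with $\varphi_l\in\mathcal C(T)$ and $V^{(l)}$ in this product. Its bias and its noise level are measured by
\[
b(U):=\sqrt N\sup_t\|K_t-\bar U_t\|,\qquad
w(U):=\E_\zeta\sup_t\Big|N^{-1/2}\sum_{i=1}^N\zeta_i[U_{t,i}]\Big|,
\]
where $\E_\zeta$ integrates over the $\zeta_i$ only. We minimize the convex criterion
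\begin{equation}\label{e:Phi}
\Phi(U):=b(U)+w(U)+\sum_{j\ge1}2^{-j}\big\{w(U-I_jU)+\|U_{t_j}\|_{(N)}\big\}.
\end{equation}
The infimum is unchanged if the $\varphi_l$ come from a countable dense set and each $V_i^{(l)}$ is a finite rational combination of the $K_{\tau_j(\Ob_i)}$. Let $\hat U$ be the first member of this countable family within $1/N$ of the infimum, and set
\[
\hat\mu(t):=\frac1N\sum_{i=1}^NX_i[\hat U_{t,i}].
\]
This is a measurable element of $\mathcal C(T)$, and it depends only on $K$ and the data. Let $\mathcal R_N=\inf_{\tilde\mu}\sup\E|\tilde\mu-\mu|_\infty$ be the minimax risk over all means and noise laws satisfying (A) with a given $L$. The estimators $\tilde\mu$ may use $L$ and the law of $\mathbf O$.

\begin{theo}\label{t:main}
Suppose that (A) and (B) hold, and let $\psi(j_0)\le1/2$.
\begin{itemize}
\item[i)] Let $G$ be bounded. For a universal constant $C$, the band
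\[
\hat\mu\pm CL\,\Phi(\hat U)/(\alpha\sqrt N)
\]
has simultaneous coverage at least $1-\alpha$ for every $N$, and its width is $O_\PR(N^{-1/2})$. Moreover,
\[
L\g\le\liminf_N\sqrt N\,\mathcal R_N\le\limsup_N\sqrt N\,\mathcal R_N\le C\sqrt{j_0}\,L\g .
\]
\item[ii)] Let $G$ not be bounded, and let $\varepsilon_i=L\zeta_i$. For all estimators $\tilde\mu$ and all $c>0$,
\[
\inf_{\|\mu\|\le L}\PR\big(|\tilde\mu-\mu|_\infty\le cN^{-1/2}\big)\to0 .
\]
Hence any bands whose width is $O_\PR(N^{-1/2})$ uniformly in $\mu$ have worst-case coverage tending to zero.
\item[iii)] If $G$ is continuous and the supremum in $\mathcal R_N$ is restricted to jointly Gaussian noise, then $\sqrt N\,\mathcal R_N\to L\,\E|G|_\infty$, and $\hat\mu$ attains this limit.
\item[iv)] A single value $\mu(t)$ can be estimated with worst-case error $O_\PR(N^{-1/2})$ if and only if $d(K_t)<\infty$.
\end{itemize}
\end{theo}

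\begin{rem}(Related Approaches)
The lower bounds follow the H\'ajek--Le Cam method, and the necessity in iv) is an instance of the range condition of \citet{vdv}. Such bounds need not be attainable, and the upper bounds are the new part. Choosing linear weights by a convex bias--variance program goes back at least to \citet{donoho}. For scalar functionals, \citet{hw} show that such weights approach a Riesz representer. Estimating each link of a generic chain at its own confidence level is an idea of \citet{bm}, whose procedure needs the relevant metric. Here the $n$th link receives the ridge parameter $2^n/N$. The chain is only used to prove that good weights exist, so the procedure does not need to know it.
\end{rem}

\subsection{Exact bands and their optimal width}

The band in Theorem \ref{t:main} is conservative and involves $L$. To remove both defects we assume physical dependence in the sense of \citet{wu}.
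\begin{enumerate}
\item[(C)] (Weak dependence of the noise) We have $\varepsilon_i=H(\dots,\eta_{i-1},\eta_i)$ for a measurable $H$ and i.i.d.\ $\eta_i$ independent of $\mathbf O$. If $\varepsilon_i'$ is obtained by replacing $\eta_0$ with an independent copy, then $\delta(i):=\sup_{\|u\|\le1}\|\varepsilon_i[u]-\varepsilon_i'[u]\|_2$ is summable over $i\ge0$.
\end{enumerate}
Let $\WW$ be the centered Gaussian process on $\UU$ whose covariance is the long-run covariance
\[
\ip u{\Sigma v}_\UU:=\sum_{j\in\Z}\E\,\varepsilon_0[u]\,\varepsilon_j[v_j].
\]
Define
\begin{equation}\label{e:Wstar}
W(t):=\WW(\gamma_t),\qquad W_*(t):=W(t)-\E\big[W(t)\,\big|\,\WW(v),\,v\in\DD^\perp\big],
\end{equation}
and let $q_*$ be the $(1-\alpha)$-quantile of $|W_*|_\infty$. The process $W$ will be the limit of $\sqrt N(\hat\mu-\mu)$. Weights in $\DD^\perp$ give statistics with mean zero, which can serve as control variates. This is a linear time series version of the augmentation of \citet{rrz}. The weights may depend on the sets of neighboring days, so that the end of one day can inform about an outage early on the next.

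The correction in \eqref{e:Wstar} can be learned. Fix a countable algebra that generates $\sigma(\mathbf O)$ and whose events depend on finitely many sets. Enumerate as $u^{(1)},u^{(2)},\dots$ the elements $\mathbb I_BK_{\tau_l(\Ob_0)}$ of $\UU$, with $B$ in this algebra and $l\ge1$. For a fixed $J$ form the vector $R\in\R^J$ of residual sums
\[
R_j:=N^{-1/2}\sum_i(X_i-\hat\mu)[u_i^{(j)}],\qquad j\le J,
\]
omitting the boundedly many $i\le N$ for which $u_i^{(j)}$ involves sets outside the sample. Split the sample into $M=\lfloor N/n\rfloor$ consecutive blocks of length $n$, where $n,M\to\infty$. Let $\hat\mu^{(a)}$ and $R^{(a)}$ be the same statistics computed from block $a$ alone, and put $Z^{(a)}=\sqrt n(\hat\mu^{(a)}-\hat\mu)$. Define
\[
\hat\beta(t):=\Big(\frac1M\sum_aR^{(a)}R^{(a)\top}+\frac1J\mathrm{Id}\Big)^{-1}\frac1M\sum_aR^{(a)}Z^{(a)}(t),
\qquad \hat\mu_J:=\hat\mu-\frac{\hat\beta^\top R}{\sqrt N}.
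\]
Let $\hat q_J$ be the empirical $(1-\alpha)$-quantile of the numbers $|Z^{(a)}-\hat\beta^\top R^{(a)}|_\infty$. For $J=0$ the corrections are omitted.

\begin{theo}\label{t:exact}
Suppose that (A)--(C) hold, that $G$ is continuous and that $W$ is not identically zero. Fix the laws of the noise and of the sets.
\begin{itemize}
\item[i)] For every $J\ge0$, $\sqrt N(\hat\mu_J-\mu)$ converges weakly in $\mathcal C(T)$ to a centered Gaussian process $W_J$, and $\hat q_J$ converges in probability to the $(1-\alpha)$-quantile $q_J$ of $|W_J|_\infty$. The coverage of $\hat\mu_J\pm\hat q_JN^{-1/2}$ tends to $1-\alpha$. These statements hold uniformly over $\|\mu\|\le L$.
\item[ii)] As $J\to\infty$, we have $\E|W_J-W_*|_\infty\to0$ and $q_J\to q_*$.
\item[iii)] Suppose also that the noise is jointly Gaussian and that, for some $c_0>0$,
\begin{equation}\label{e:coercive}
\Var\Big(\sum_{i=1}^N\varepsilon_i[u_i]\Big)\ge c_0\sum_{i=1}^N\|u_i\|^2\qquad\text{for all $N$ and }u_1,\dots,u_N\in\HH .
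\end{equation}
Consider any bands, possibly constructed with knowledge of both laws. Suppose that, uniformly over $\|\mu\|\le L$, their asymptotic coverage is at least $1-\alpha$ and their maximal half-width is at most $cN^{-1/2}$ with probability tending to one. Then $c\ge q_*$.
\end{itemize}
\end{theo}

\begin{rem}(Details on Theorem \ref{t:exact})
The limit in $N$ is taken before the limit in $J$. We do not give a single sequence $J_N$ that works for all laws. For independent curves with covariance proportional to $K$, the operator $\Sigma$ is a multiple of the identity, and $J=0$ already attains $q_*$. Condition \eqref{e:coercive} fails if consecutive curves are tied together at midnight. It is restored by adding an arbitrarily small multiple of $\zeta_i$ to the noise, which can only increase the covariance of $W_*$. So $q_*$ is then still a lower bound for the worst case over such perturbations.
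\end{rem}

\subsection{Evaluating the criterion}

We begin with schemes that observe every point with probability bounded away from zero. Let $\sigma^2=\max_tK(t,t)$.

\begin{theo}\label{t:price}
If $\pi(t)\ge\pi_0>0$ for all $t$, then $G$ is continuous and, with a universal constant $C$,
\[
\E|G|_\infty\le\frac C{\sqrt{\pi_0}}\Big(\E|\zeta|_\infty+\sigma\sqrt{\log(e/\pi_0)}\Big).
\]
\end{theo}

Neither term can be improved in general. If $\Ob_0=T$ with probability $\pi_0$ and $\Ob_0=\emptyset$ otherwise, then $G$ has the law of $\zeta/\sqrt{\pi_0}$. Next, let $T$ have $m\ge2$ points, let $K(s,t)=1+\mathbb I\{s=t\}/\log m$, and let $\Ob_0$ be a uniformly chosen singleton. Then $\pi_0=1/m$ and $\E|\zeta|_\infty\asymp1$. The $G(t)$ are independent with variance of order $m$, so $\E|G|_\infty\asymp\sqrt{m\log m}$.

\begin{ex}(The available-case mean)
Its finite-dimensional limits are those of $\WW(u_t)$ with $u_t=\mathbb I\{t\in\Ob_0\}K_t/\pi(t)$. Since $u_t-\gamma_t\in\DD^\perp$, this process is $W_*$ plus an independent Gaussian term. The term can dominate. Take independent Gaussian curves with covariance $K(s,t)=e^{-|s-t|}$ on $[0,1]$, and a sensor whose failure and repair rates both equal $\lambda$. The available-case limit has covariance $e^{-|s-t|}(1+e^{-2\lambda|s-t|})$, so its critical value grows like $\sqrt{\log\lambda}$ as $\lambda\to\infty$. By Theorem \ref{t:price} with $\pi_0=1/2$, the value $q_0=q_*$ stays bounded.
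\end{ex}

We now drop positivity. Let $\mathcal S\subset\R$ be a stationary, almost surely non-empty random closed set, thought of as the times at which a sensor works. The components of its complement are the \emph{outages}. Put $\pi_0=\PR(0\in\mathcal S)$, which may be zero. Let $\Lambda(B)$ be the expected number of outages that start in $[0,1)$ and have length in $B$. Then $\int u\,\Lambda(du)=1-\pi_0$. Define
\[
\Psi(\xi):=\pi_0\xi^2+2\int_0^\infty\frac{1-\cos\xi u}{u}\,\Lambda(du),\qquad
\varrho(h)^2:=\int_\R\frac{1-\cos h\xi}{1+\Psi(\xi)}\,d\xi .
\]
Let $\mathcal N(x)$ be the number of balls of radius $x$ needed to cover $[0,1]$ in the metric $\varrho(s-t)$.

\begin{theo}\label{t:outage}
Let $T=[0,1]$, let $\HH=H^1[0,1]$ with any equivalent Hilbert norm, and let $\Ob_0$ have the law of $\mathcal S\cap[0,1]$. For each $t$, we have $d(K_t)<\infty$ if and only if
\begin{equation}\label{e:test1}
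\int_\R\frac{d\xi}{1+\Psi(\xi)}<\infty .
\end{equation}
The process $G$ is bounded if and only if \eqref{e:test1} holds and
\begin{equation}\label{e:test2}
\int_0^1\sqrt{\log\mathcal N(x)}\,dx<\infty ,
\end{equation}
and in that case it is continuous.
\end{theo}

The function $\Psi$ is the exponent of a symmetric L\'evy process that diffuses at a speed proportional to $\pi_0$ and jumps across outages. Condition \eqref{e:test1} says that this process has local times. Condition \eqref{e:test2} is the Barlow--Hawkes criterion for their joint continuity \citep{barlow,mr}. Under (A) and (B), root-$N$ intervals therefore correspond to the existence of local times, and root-$N$ bands to their continuity.

\begin{ex}(Sensors that are almost always off)
Let $\pi_0=0$. At any fixed point the available-case mean then has no data. Up to normalization, every infinite measure $\Lambda$ with a finite first moment arises from the stationary version of the closed range of a driftless subordinator. Independent copies on different days satisfy (B).

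If $\Lambda$ has a density of order $u^{-1-a}$ near zero, with $0<a<1$, then $\Psi(\xi)\asymp|\xi|^{1+a}$ for large $\xi$ and $\varrho(h)^2\asymp|h|^a$ for small $h$. Root-$N$ bands exist for every such $a$.

The threshold lies at a logarithmic scale. Let the density be of order $u^{-1}\log^{\vartheta-1}(1/u)$ with $\vartheta>0$, so that about $\log^\vartheta(1/u)$ outages per day are longer than $u$. Then $\Psi(\xi)\asymp|\xi|\log^{\vartheta-1}|\xi|$. For $\vartheta>2$ this gives $\varrho(h)^2\asymp\log^{2-\vartheta}(1/|h|)$ and $\log\mathcal N(x)\asymp x^{-2/(\vartheta-2)}$. Hence pointwise root-$N$ estimation is possible if and only if $\vartheta>2$, and root-$N$ bands exist if and only if $\vartheta>3$.
\end{ex}

\newpage
\appendix
\section{Supplementary Material}

For $u\in\UU$ we write $\boldsymbol u=(u_1,\dots,u_N)$. Then $\E\|\boldsymbol u\|_{(N)}^2=\|u\|_\UU^2$. Since (B) implies ergodicity, $\ip{\boldsymbol u}{\boldsymbol v}_{(N)}\to\ip uv_\UU$ almost surely. We put $\bar\Pi=N^{-1}\sum_{i\le N}\Pi_i$. The following facts about a centered Gaussian process $Y$ are standard; see \citet{talagrand} and \citet{mr}.
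\begin{enumerate}
\item[(G1)] (Majorizing measures) A finite index set has nested partitions $\mathcal P_n$, with $\mathcal P_0$ trivial and $|\mathcal P_n|\le2^{2^n}$, such that $\max_t\sum_n2^{n/2}\Delta_n(t)\lesssim\E\max_{s,t}|Y_s-Y_t|$. Here $\Delta_n(t)$ is the $L^2$-diameter of the cell containing $t$.
\item[(G2)] (Chaining) Let $Z_t=\sum_nZ_{n,t}$, where for each $n$ there are at most $2^{2^{n+2}}$ distinct variables $Z_{n,t}$, and $Z_{n,t}$ is sub-Gaussian with variance proxy $s_{n,t}^2$. Then $\|\max_t|Z_t|\|_4\lesssim\max_t\sum_n2^{n/2}s_{n,t}$. With (G1) it follows that $\|\sup_t|Z_t|\|_4\lesssim L\,\E\sup_t|Y_t|$ for separable processes, whenever the values and increments of $Z$ are sub-Gaussian with variance proxies at most $L^2$ times the corresponding variances for $Y$.
\item[(G3)] (Anderson's inequality) A seminorm of finitely many coordinates of $Y$ increases stochastically if $Y$ is shifted, or if its covariance is increased in the positive semidefinite order. Boundedness and sample continuity pass to processes with smaller covariance.
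\end{enumerate}

\subsection{Proofs: Construction of the Weights}

\begin{lem}\label{l:chain}
Let (B) hold and let $\psi(j_0)\le1/2$. Let $t\mapsto k_t\in\HH$ be continuous with $d(k_t)<\infty$, and let $\g_0$ be the supremum of $\E\max_{t\in S}|G[k_t]|$ over finite sets $S$. Then, for every $N$ and with a universal constant,
\[
\Big\|\inf_U\Big\{w(U)+\sqrt N\sup_t\|k_t-\bar U_t\|\Big\}\Big\|_4\lesssim\sqrt{j_0}\,\g_0 .
\]
\end{lem}

\begin{proof}
It suffices to find weights for finitely many $t$. Indeed, if we interpolate weights given at the nodes of $I_j$, then $w$ does not increase. The second term increases by at most $\sqrt N\sup_t\|k_t-(I_jk)_t\|$, which vanishes as $j\to\infty$. In Steps 1 and 2 the sets are independent.

\emph{Step 1: one functional.} Let $0<d:=d(k)<\infty$ and $x\ge1$. Put
\[
h=(A+x/N)^{-1}k,\qquad V(k,x)=(\Pi_1h,\dots,\Pi_Nh).
\]
We have $\En(h)+(x/N)\|h\|^2=\ip kh\le d\,\En(h)^{1/2}$. Hence
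\begin{equation}\label{e:ridge}
\En(h)\le d^2,\qquad\|h\|^2\le Nd^2/x .
\end{equation}
The variables $x\|\Pi_ih\|^2/(Nd^2)$ are independent and lie in $[0,1]$, and their means sum to at most $x$. The exponential of their sum therefore has mean at most $e^{(e-1)x}$, which gives
\begin{equation}\label{e:var}
\PR\big(\|V(k,x)\|_{(N)}^2>yd^2\big)\le e^{-(y-2)x}.
\end{equation}
Next,
\[
\sqrt N\big(k-\bar V(k,x)\big)=\frac{xh}{\sqrt N}+\sum_{i=1}^N\xi_i,\qquad\xi_i=\frac{(A-\Pi_i)h}{\sqrt N}.
\]
By \eqref{e:ridge}, the first term has norm at most $\sqrt x\,d$. The $\xi_i$ are independent and centered, with $\|\xi_i\|\le d/\sqrt x$ and $\sum_i\E\|\xi_i\|^2\le d^2$. Bernstein's inequality in Hilbert space \citep{pinelis} bounds $\PR(\|\sum_i\xi_i\|>z)$ by $2\exp\{-z^2/(2d^2+2zd/(3\sqrt x))\}$. For $y\ge6$ we obtain
\begin{equation}\label{e:bias}
\PR\big(\sqrt N\|k-\bar V(k,x)\|>(1+y)\sqrt x\,d\big)\le2e^{-yx}.
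\end{equation}

\emph{Step 2: a finite family $F$.} Note that $d(k)\ge\|k\|$, so $d(k-k')$ is a metric. Apply (G1) to $G$ on $F\cup\{0\}$ and choose a point in each cell. This writes every $k\in F$ as a finite sum $\sum_{n\ge1}\ell_n(k)$, where $\ell_n$ takes at most $2^{2^n}$ values and $\sum_n2^{n/2}d(\ell_n(k))\lesssim\g_0$. With $V(0,x)=0$, define
\[
U_k=\sum_{n\ge1}V(\ell_n(k),2^n).
\]
For $y\ge6$, the probability that one of the events in \eqref{e:var} and \eqref{e:bias} occurs for some link is at most $3\sum_n2^{2^n}e^{-(y-2)2^n}\lesssim e^{-y}$. If none occurs, summation gives $\sqrt N\max_k\|k-\bar U_k\|\lesssim y\g_0$, and (G2) gives $w(U)\lesssim\sqrt y\,\g_0$. Integrating the tail proves the lemma for independent sets.

\emph{Step 3: dependent sets.} Retain the $N'=\lceil N/j_0\rceil$ indices $1,1+j_0,\dots$. Given its predecessors, each retained set has a conditional law that dominates half the law of $\Ob_0$. We may therefore generate the retained sets successively as follows. Toss a fair coin, draw from the law of $\Ob_0$ on heads, and draw from the residual law on tails. Replacing the set by $\emptyset$ on tails produces i.i.d.\ subsets of the retained sets. Their form is $\En/2$, so their Gaussian process is $\sqrt2\,G$. Take the weights of Step 2 for these subsets, multiply them by $N/N'$, and give weight zero to the other curves. This multiplies the criterion by $(N/N')^{1/2}\le\sqrt{j_0}$. The infimum in the lemma is no larger, and it does not depend on the coins.
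\end{proof}

We have $w(U-I_jU)\le2w(U)$ and $\|U_t\|_{(N)}\le2w(U)$, so $\Phi\le b+5w$. Lemma \ref{l:chain} with $k_t=K_t$ yields
\begin{equation}\label{e:Phibound}
\|\Phi(\hat U)\|_4\lesssim\sqrt{j_0}\,\g+1/N .
\end{equation}

\begin{lem}\label{l:weights}
Let (B) hold and let $G$ be continuous. Then, in probability and for every $j$,
\begin{gather*}
b(\hat U)\to0,\qquad w(\hat U)\to\E|G|_\infty,\\
w(\hat U-I_j\hat U)\to\E|G-I_jG|_\infty,\qquad\|\hat U_{t_j}-\boldsymbol\gamma_{t_j}\|_{(N)}\to0 .
\end{gather*}
\end{lem}

\begin{proof}
For a continuous Gaussian process $Y$, put
\[
\phi(Y)=\E|Y|_\infty+\sum_j2^{-j}\{\E|Y-I_jY|_\infty+\|Y(t_j)\|_2\}.
\]

\emph{Step 1: a lower bound for each term.} By \eqref{e:Phibound}, $b(\hat U)$ and $\|\hat U_t\|_{(N)}$ are $O_\PR(1)$. For $v=\Pi_0f$,
\[
\ip{\hat U_t}{\boldsymbol v}_{(N)}=\Big\langle N^{-1}\sum_i\hat U_{t,i},f\Big\rangle=f(t)+o_\PR(1)=\ip{\gamma_t}v_\UU+o_\PR(1).
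\]
By density and the ergodic theorem, $\ip{\hat U_t-\boldsymbol\gamma_t}{\boldsymbol v}_{(N)}=o_\PR(1)$ for every $v\in\DD$. Therefore
\begin{equation}\label{e:gram}
\ip{\hat U_s}{\hat U_t}_{(N)}=\E G(s)G(t)+\ip{\hat U_s-\boldsymbol\gamma_s}{\hat U_t-\boldsymbol\gamma_t}_{(N)}+o_\PR(1).
\end{equation}
The middle term is a positive semidefinite kernel. Apply (G3) on finite subsets of $T$ and let the subsets increase. It follows that every summand of $\Phi(\hat U)-b(\hat U)$ is at least the corresponding summand of $\phi(G)$, up to $o_\PR(1)$.

\emph{Step 2: nearly unbiased weights for $Af$.} Fix $f\in\HH$ and put $z_N=\sqrt N(A-\bar\Pi)f$. Choose an orthonormal basis of $(\ker A)^\perp$ of the form $e_r=Ag_r$. Since $\Pi_i$ almost surely annihilates $\ker A$, we have $z_N\in(\ker A)^\perp$. The maximal correlation at lag $j$ is at most $\min\{1,\psi(j)\}$ \citep{bradley}, so (B) gives $\E\ip{z_N}{e_r}^2\lesssim\E\ip{\Pi_0f}{e_r}^2$. The right side is summable in $r$. For fixed $r_0$ let
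\[
V_i=\Pi_i\Big(f+N^{-1/2}\sum_{r\le r_0}\ip{z_N}{e_r}g_r\Big).
\]
Then $\|V-(\Pi_if)_i\|_{(N)}=o_\PR(1)$. Since $\bar\Pi g_r\to e_r$,
\[
\sqrt N(Af-\bar V)=\sum_{r>r_0}\ip{z_N}{e_r}e_r+o_\PR(1).
\]
The second moment of the last sum tends to zero as $r_0\to\infty$, uniformly in $N$.

\emph{Step 3: an upper bound for the sum.} Choose $f_l\in\HH$ such that the $\Pi_0f_l$ form an orthonormal basis of $\DD$. Then $G=\sum_lG[Af_l]\,f_l$ with independent standard normal coefficients. By martingale convergence in $\mathcal C(T)$, the partial sums $G_m$ satisfy $\E|G-G_m|_\infty\to0$. Write
\[
K_t=\sum_{l\le m}f_l(t)Af_l+k_t,\qquad\text{so that}\qquad G[k_t]=G(t)-G_m(t).
\]
Use the weights $V^{(l)}$ of Step 2 for $Af_l$, and weights $U'$ from Lemma \ref{l:chain} for $(k_t)$. Put $U_t=\sum_{l\le m}f_l(t)V^{(l)}+U'_t$. The Gram matrix of the $V^{(l)}$ tends to the identity, and $\Phi-b$ is a seminorm. Hence
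\[
\Phi(U)\le\phi(G_m)+o_\PR(1)+D_1+D_2 .
\]
Here $D_1\ge0$ comes from $U'$ and satisfies $\E D_1\lesssim\E|G-G_m|_\infty$. The term $D_2\ge0$ is the remaining bias from Step 2, and $\sup_N\E D_2\to0$ as $r_0\to\infty$ for fixed $m$. By (G3), $\phi(G_m)\le\phi(G)$. Choosing first $m$ and then $r_0$ large shows that $\Phi(\hat U)\le\phi(G)+o_\PR(1)$.

All summands in \eqref{e:Phi} are non-negative, and $\phi(G)<\infty$. Steps 1 and 3 therefore force each summand to converge to its counterpart in $\phi(G)$, and they force $b(\hat U)\to0$. The last assertion follows from \eqref{e:gram} with $s=t=t_j$.
\end{proof}

\subsection{Proofs: Lower Bounds}

\begin{lem}\label{l:lower}
Suppose that, given $\mathbf O$, the data form a Gaussian shift experiment in $\mu\in\HH$ with Fisher information $N\mathcal I_N$. Suppose that $\mathcal I_N(f,g)\to\mathcal I(f,g)$ in probability for all $f,g$, where $\mathcal I$ is a bounded bilinear form. Put $\mathcal I^*(k)=\sup_f\{2\ip kf-\mathcal I(f,f)\}$. Let $S\subset T$ be finite, and let $\ell$ be bounded, non-decreasing and left-continuous. Then all estimators satisfy
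\[
\liminf_N\sup_{\|\mu\|\le L}\E\,\ell\big(\sqrt N\max_S|\tilde\mu-\mu|\big)\ge\E\,\ell\big(\max_S|Y|\big),
\]
where $Y$ is centered Gaussian with $\Var\sum_ta_tY(t)=\mathcal I^*(\sum_ta_tK_t)$. If $\mathcal I^*(K_t)=\infty$ for some $t\in S$, the right side is read as $\sup\ell$.
\end{lem}

\begin{proof}
Let $\mathbb V_m$ be increasing finite-dimensional subspaces whose union is dense in $\HH$. Draw $\mu=\theta/\sqrt N$, where $\theta$ is centered Gaussian on $\mathbb V_m$ with covariance $m\,\mathrm{Id}$. The prior probability of $\|\mu\|>L$ tends to zero as $N\to\infty$. The posterior of $\theta$ is Gaussian with precision $\mathcal I_N+m^{-1}\ip\cdot\cdot$ on $\mathbb V_m$. By (G3), the posterior risk of any estimator is at least that of the posterior mean. The limit inferior is therefore at least $\E\ell(\max_S|Y_m|)$, where $Y_m$ is centered Gaussian on $\mathbb V_m$ with precision $\mathcal I+m^{-1}\ip\cdot\cdot$. Finally,
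\[
\Var\ip k{Y_m}=\sup_{f\in\mathbb V_m}\{2\ip kf-\mathcal I(f,f)-\|f\|^2/m\}\uparrow\mathcal I^*(k).
\]
Let $m\to\infty$ and use the lower semicontinuity of $\ell$.
\end{proof}

\subsection{Proof: Theorem \ref{t:main}}

\begin{proof}
Put $Z_N(t)=N^{-1/2}\sum_i\varepsilon_i[\hat U_{t,i}]$. Since $\mu[u]=\ip\mu u$,
\begin{equation}\label{e:decomp}
\big|\sqrt N(\hat\mu-\mu)-Z_N\big|_\infty\le L\,b(\hat U).
\end{equation}
Given $\mathbf O$, Assumption (A) and (G2) imply
\begin{equation}\label{e:cond}
\E\big[|Z_N|_\infty^4\mid\mathbf O\big]^{1/4}\lesssim Lw(\hat U),\qquad
\E\big[|Z_N-I_jZ_N|_\infty\mid\mathbf O\big]\lesssim Lw(\hat U-I_j\hat U).
\end{equation}
The conditional Markov inequality gives the coverage in i). The width and the upper bound on $\mathcal R_N$ follow from \eqref{e:Phibound}. For jointly Gaussian noise, (G3) gives the sharper bound $\E[|Z_N|_\infty\mid\mathbf O]\le Lw(\hat U)$. Lemma \ref{l:weights} and the uniform integrability provided by \eqref{e:Phibound} then prove the upper bound in iii). Sufficiency in iv) follows from Lemma \ref{l:chain} for the constant family $k_s=K_t$, with a near-minimizer selected as before.

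For the lower bounds take $\varepsilon_i=L\zeta_i$. The Cameron--Martin norm of $f$ for the restriction of $\zeta_i$ to $\Ob_i$ is $\|\Pi_if\|$. Thus $\mathcal I_N(f,g)=L^{-2}\ip f{\bar\Pi g}\to L^{-2}\ip f{Ag}$, and Lemma \ref{l:lower} applies with $\mathcal I^*=L^2d^2$ and $Y=LG$. Taking $\ell(x)=\min(x,c)$ and letting $c$ and $S$ grow gives the lower bounds in i) and iii).

Now take $\ell(x)=\mathbb I\{x>c\}$. If $d(K_t)=\infty$, the choice $S=\{t\}$ proves ii) and the necessity in iv). If all variances are finite and $\g=\infty$, there is a countable set on which $\sup|G|$ has infinite mean. By the Gaussian zero--one law and Fernique's integrability theorem, this supremum is almost surely infinite. So $\inf_S\PR(L\max_S|G|\le c)=0$, which proves ii). The statement about bands follows by taking their midpoint as the estimator.
\end{proof}

\subsection{Proof: Theorem \ref{t:exact}}

\begin{proof}
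The mean enters the errors and residuals only through the term bounded in \eqref{e:decomp}. Steps 1 to 3 therefore hold along any sequence of means in the ball, which gives the uniformity.

\emph{Step 1: stationary sums.} Let $\WW_N(u)=N^{-1/2}\sum_{i\le N}\varepsilon_i[u_i]$ for $u\in\UU$. The summands are stationary and ergodic, because $(\eta_i)$ is i.i.d.\ and independent of the ergodic sequence $\mathbf O$. They are adapted to $\mathcal G_i=\sigma(\mathbf O,\eta_j:j\le i)$. Conditioning on $\mathbf O$ shows that $\E[\varepsilon_0[u]\mid\mathcal G_{-i}]\to0$ in $L^2$ and that
\[
\big\|\E[\varepsilon_i[u_i]\mid\mathcal G_0]-\E[\varepsilon_i[u_i]\mid\mathcal G_{-1}]\big\|_2\le\delta(i)\|u\|_\UU .
\]
Summability of these norms is Hannan's condition. It implies that the partial sums differ by $o(\sqrt N)$ in $L^2$ from a martingale with stationary ergodic increments, and that the limiting variance is the long-run variance \citep{dmv}. By the multivariate martingale invariance principle, the finite-dimensional laws of $\WW_N$ converge to those of $\WW$. Likewise, the sums over any fixed number of consecutive blocks converge jointly to independent copies of $\WW$. By (A), $\Sigma\le L^2\mathrm{Id}$, so $W$ and $W_*$ are continuous by (G3).

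\emph{Step 2: joint limits.} By Lemma \ref{l:weights} and (A), $Z_N(t_j)-\WW_N(\gamma_{t_j})=o_\PR(1)$. Hence $I_jZ_N$ converges weakly to $I_jW$. By \eqref{e:cond} and Lemma \ref{l:weights}, $|Z_N-I_jZ_N|_\infty$ tends to zero in probability when first $N\to\infty$ and then $j\to\infty$. With \eqref{e:decomp}, this shows that $\sqrt N(\hat\mu-\mu)$ converges weakly to $W$ in $\mathcal C(T)$, jointly with the $\WW_N(u^{(j)})$.

For $u^{(j)}=\mathbb I_BK_{\tau_l(\Ob_0)}$, let $m_j$ be the law of $\tau_l(\Ob_0)$ restricted to the event $B\cap\{\Ob_0\ne\emptyset\}$. Let $m_{N,j}$ be its empirical version. Then
\[
R_j=\WW_N(u^{(j)})-\int\sqrt N(\hat\mu-\mu)\,dm_{N,j}+o_\PR(1).
\]
Almost surely $m_{N,j}\to m_j$ weakly, and hence uniformly on compact subsets of $\mathcal C(T)$. Thus $R_j$ converges, jointly with the above, to
\[
R_j^\infty:=\WW(v^{(j)}),\qquad v^{(j)}=u^{(j)}-\int\gamma_t\,m_j(dt).
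\]
The last integral lies in $\DD$. It has the same inner product with $\Pi_0f$ as $u^{(j)}$, namely $\int f\,dm_j$. So $v^{(j)}$ is the projection of $u^{(j)}$ onto $\DD^\perp$. An element of $\UU$ that is orthogonal to all $u^{(j)}$ vanishes almost surely at all $\tau_l(\Ob_0)$, and is therefore zero. Consequently the $v^{(j)}$ span a dense subspace of $\DD^\perp$.

\emph{Step 3: block estimates.} This is a variant of subsampling \citep{pr}. Put $Q_a=(\sqrt n(\hat\mu^{(a)}-\mu),R^{(a)})$ and $Q=(W,R^\infty)$. The $Q_a$ are stationary in $a$. Their fourth moments are bounded, by (A), \eqref{e:Phibound}, \eqref{e:decomp} and \eqref{e:cond}. By Steps 1 and 2, any $r$ consecutive $Q_a$ converge jointly to independent copies $Q'_1,\dots,Q'_r$ of $Q$. Let $\varphi$ be a continuous map of at most quadratic growth into a separable Banach space. Grouping the blocks into runs of length $r$ and using uniform integrability gives
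\[
\limsup_N\E\Big\|\frac1M\sum_{a\le M}\varphi(Q_a)-\E\varphi(Q)\Big\|\le\E\Big\|\frac1r\sum_{a\le r}\varphi(Q_a')-\E\varphi(Q)\Big\|,
\]
with the norm of that space. The right side vanishes as $r\to\infty$. Centering at $\hat\mu$ instead of $\mu$ changes every $Q_a$ by the same $o_\PR(1)$ term. It follows that $|\hat\beta-\beta|_\infty=o_\PR(1)$, where
\[
\beta(t)=\big(\E R^\infty R^{\infty\top}+J^{-1}\mathrm{Id}\big)^{-1}\E R^\infty W(t).
\]
Thus $\sqrt N(\hat\mu_J-\mu)$ converges weakly to $W_J:=W-\beta^\top R^\infty$. Now let $\varphi(z,x)$ be a bounded Lipschitz function of $|z-\beta^\top x|_\infty$. Replacing $\beta$ by $\hat\beta$ changes the block average by $o_\PR(1)$. So the empirical law defining $\hat q_J$ converges weakly, in probability, to the law of $|W_J|_\infty$.

Step 4 shows that $W_J$ is not identically zero. The norm of a non-zero centered Gaussian element of a separable Banach space has a continuous distribution function \citep{tsirelson}. This function is strictly increasing on $(0,\infty)$, because the support of the element is a linear space. This proves i).

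\emph{Step 4: many control variates.} Let $\mathcal Y$ be the closed span in $L^2$ of $\{\WW(v):v\in\DD^\perp\}$, and let $Y(t)=W(t)-W_*(t)\in\mathcal Y$. On $\mathcal Y$ define the injective contraction $S_J=(\mathrm{Id}+J\sum_{j\le J}R_j^\infty\otimes R_j^\infty)^{-1}$. The ridge regression formula gives $W_J(t)=W_*(t)+S_JY(t)$, an orthogonal sum. Hence $W_J$ is non-zero when $W$ is. For $y\in\mathcal Y$, Step 2 gives
\[
\|S_Jy\|_2^2\le\E[y\,S_Jy]=\min_{x\in\R^J}\big\{\|y-x^\top R^\infty\|_2^2+x^\top x/J\big\}\to0 .
\]
By (G3), $\E|S_JY|_\infty\le\E|I_jS_JY|_\infty+\E|W-I_jW|_\infty$. Letting $J\to\infty$ and then $j\to\infty$ proves that $\E|W_J-W_*|_\infty\to0$. The quantiles converge, because $|W_*|_\infty$ is either zero or has a continuous, strictly increasing distribution function. This proves ii).

\emph{Step 5: the information bound.} Define $\Gamma_j$ on $\HH$ by $\ip f{\Gamma_jg}=\E\varepsilon_0[f]\varepsilon_j[g]$. The martingale projections of Step 1 show that the operator norms satisfy $\|\Gamma_j\|\le\sum_i\delta(i)\delta(i+|j|)$, which is summable. We have $\Sigma u=\Pi_0\sum_j\Gamma_ju_j$. Given $\mathbf O$, the observed noise has the covariance operator $(\Sigma_NV)_i=\Pi_i\sum_{j=1}^N\Gamma_{j-i}V_j$ on $\HH_1\times\dots\times\HH_N$. By \eqref{e:coercive}, both $\Sigma_N$ and $\Sigma$ are at least $c_0\mathrm{Id}$. The information per curve is
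\[
\mathcal I_N(f,g)=\big\langle\Sigma_N^{-1}(\Pi_if)_i,(\Pi_ig)_i\big\rangle_{(N)} .
\]
For $u=\Sigma^{-1}\Pi_0f$,
\[
\E\big\|\Sigma_N\boldsymbol u-(\Pi_if)_i\big\|_{(N)}^2\le\frac{\|u\|_\UU^2}N\sum_{i=1}^N\Big(\sum_{j\notin[1,N]}\|\Gamma_{j-i}\|\Big)^2\to0 .
\]
Hence $\mathcal I_N(f,g)\to\mathcal I(f,g):=\ip{\Sigma^{-1}\Pi_0f}{\Pi_0g}_\UU$ in probability.

Let $k=\sum_ta_tK_t$, and let $u^*$ minimize $\ip u{\Sigma u}_\UU$ over $\gamma[k]+\DD^\perp$. By \eqref{e:Wstar}, the minimum is $\Var\sum_ta_tW_*(t)$. The first-order condition gives $\Sigma u^*\in\DD$. Therefore
\[
\mathcal I^*(k)=\sup_{v\in\DD}\{2\ip{u^*}v_\UU-\ip v{\Sigma^{-1}v}_\UU\}=\ip{u^*}{\Sigma u^*}_\UU .
\]
So Lemma \ref{l:lower} applies with $W_*$ as the Gaussian process. Use it for the midpoint of the band with $\ell(x)=\mathbb I\{x>c\}$, and let $S$ increase to a dense set. This gives $\PR(|W_*|_\infty>c)\le\alpha$, that is, $c\ge q_*$.
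\end{proof}

\subsection{Proof: Theorem \ref{t:price}}

Write $d_K(s,t)=\|K_s-K_t\|$ and $d_G(s,t)=d(K_s-K_t)$. Two nearby points may never be observed together, so $d_G$ is not bounded by a multiple of $d_K$ that depends only on $\pi_0$. The next lemma is a substitute. Its proof extracts an expanding subset and applies Cheeger's argument. For a related use of expansion to bound effective resistances in graphs, see \citet{alev}.

\begin{lem}\label{l:cheeger}
Let $\pi\ge\pi_0$. A finite set of more than $\pi_0^{-2}$ points with $d_K$-diameter at most $\Delta$ contains two distinct points with $d_G(s,t)\le8\Delta/\sqrt{\pi_0}$.
\end{lem}

\begin{proof}
Put $p(B)=\PR(\Ob_0\cap B\ne\emptyset)$. Among the non-empty subsets of the given set, let $S$ minimize $p(S)/\sqrt{|S|}$, and call the minimum $\theta$. The whole set has a ratio below $\pi_0$, and singletons have a ratio of at least $\pi_0$. Hence $n:=|S|\ge2$. For $B\subset S$ with $|B|=a\le n/2$, we have $\sqrt n-\sqrt{n-a}\le\sqrt a/2$. Therefore
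\begin{align}
\PR(\Ob_0\text{ meets both }B\text{ and }S\setminus B)&=p(B)+p(S\setminus B)-p(S)\notag\\
&\ge p(B)-\theta(\sqrt n-\sqrt{n-a})\ge p(B)/2 .\label{e:expand}
\end{align}
Let $f\in\HH$, let $c$ be a median of its values on $S$, and let $h$ be $(f-c)_+$ or $(c-f)_+$. Let $h^+$ and $h^-$ be the maximum and minimum of $h$ on $\Ob_0\cap S$, both zero if this set is empty. Since $f=\Pi_0f$ on $\Ob_0$, we have $h^+-h^-\le\Delta\|\Pi_0f\|$. Integrating \eqref{e:expand} over the level sets $B=\{s\in S:h(s)^2>x\}$, $x>0$, gives
\[
\|h^+\|_2^2\le2\,\E\big[(h^+)^2-(h^-)^2\big]\le4\|h^+\|_2\,\Delta\,\En(f)^{1/2}.
\]
For $s\in S$ we have $\pi_0h(s)^2\le\|h^+\|_2^2$. Thus $|f(s)-c|\le4\Delta\{\En(f)/\pi_0\}^{1/2}$ on $S$. The set $S$ does not depend on $f$, so any two of its points have the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:price}]
Since $f(t)^2\mathbb I\{t\in\Ob_0\}\le\sigma^2\|\Pi_0f\|^2$, we have $\Var G(t)\le\sigma^2/\pi_0$. Let $S\subset T$ be finite, put $\omega(S)=\E\max_{s,t\in S}|\zeta(s)-\zeta(t)|$, and take the partitions of (G1) for $\zeta$ on $S$. By Lemma \ref{l:cheeger}, a cell of diameter $\Delta$ has a $d_G$-net of radius $8\Delta/\sqrt{\pi_0}$ with at most $\pi_0^{-2}$ points. We obtain sets $S_n\subset S$ with
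\[
|S_n|\le\pi_0^{-2}2^{2^n},\qquad d_G(t,S_n)\le8\Delta_n(t)/\sqrt{\pi_0}.
\]
Let $n_1\ge0$ be the smallest integer with $2^{2^{n_1}}\ge\pi_0^{-2}$, and let $r(t)$ be a $d_G$-nearest point to $t$ in $S_{n_1}$. Chaining from level $n_1$ with (G2) gives
\begin{equation}\label{e:local}
\E\max_{t\in S}|G(t)-G(r(t))|\lesssim\omega(S)/\sqrt{\pi_0}.
\end{equation}
Since $\log(2|S_{n_1}|)\lesssim\log(e/\pi_0)$, we also have $\E\max_{S_{n_1}}|G|\lesssim\sigma\{\log(e/\pi_0)/\pi_0\}^{1/2}$. This proves the bound on $\g$.

By Sudakov's inequality, $\{\gamma_t\}$ is relatively compact in $\DD$. The map $t\mapsto\gamma_t$ is weakly continuous, because $\ip{\gamma_t}{\Pi_0f}_\UU=f(t)$. It is therefore norm continuous. For finite $S$ and any $t_0$, \eqref{e:local} gives
\[
\E\max_{t\in S}|G(t)-G(t_0)|\lesssim\omega(S)/\sqrt{\pi_0}+\sqrt{\log(e/\pi_0)}\,\max_{t\in S}d_G(t,t_0).
\]
The right side tends to zero uniformly over $S$ in a shrinking ball around $t_0$. A separable version of $G$ is thus almost surely continuous at each fixed point. By the It\^o--Nisio theorem, the oscillation function of a separable, mean-square continuous Gaussian process is non-random \citep[Section 5.3]{mr}. Hence $G$ has continuous paths.
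\end{proof}

\subsection{Proof: Theorem \ref{t:outage}}

Put $\nu(du)=\Lambda(du)/u$, so that $\pi_0+\int u^2\nu(du)=1$. For an interval $I$ and $f\in H^1(I)$ define
\[
\mathcal D_I(f)=\int_If^2+\pi_0\int_If'^2+\int\nu(du)\int_{\{x:\,x,\,x+u\in I\}}\big(f(x+u)-f(x)\big)^2dx .
\]
With the unitary Fourier transform, $\mathcal D_\R(f)=\int(1+\Psi)|\hat f|^2$. For real coefficients $a_j$ and points $s_j$, put
\[
a(z)=\sum_ja_je^{izs_j},\qquad \mathcal V(a)=\int_\R\frac{|a(\xi)|^2}{1+\Psi(\xi)}\,d\xi .
\]
Up to a numerical factor, $\mathcal V(a)$ is the supremum of $|\sum_ja_jf(s_j)|^2$ over $\mathcal D_\R(f)\le1$.

The endpoints of $[0,1]$ need care, because $\Lambda$ has no regularity. We use the corona theorem for countably many functions \citep{rosenblum}, transferred to the upper half-plane: if $F$ is analytic and $\ell^2$-valued, with norm bounded above and away from zero, then there is a bounded analytic $\ell^2$-valued $B$ with $B\cdot F:=\sum_lB_lF_l=1$.

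\begin{lem}\label{l:half}
Let \eqref{e:test1} hold. For $s_j\ge0$ and $f\in H^1[0,\infty)$,
\[
\Big|\sum_ja_jf(s_j)\Big|^2\lesssim\mathcal V(a)\,\mathcal D_{[0,\infty)}(f).
\]
\end{lem}

\begin{proof}
Let $|\cdot|$ also denote the norm of $\mathbb C^2\oplus L^2(\nu)$, which we identify with a sequence space through a real orthonormal basis. For $z=\xi+iy$ with $y\ge0$ define
\begin{align*}
F(z)&=\big(1,\ \sqrt{\pi_0}\,iz,\ (e^{izu}-1)_u\big),\\
\nabla f(x)&=\big(f(x),\ \sqrt{\pi_0}f'(x),\ (f(x+u)-f(x))_u\big).
\end{align*}
Then $F$ is analytic, $|F(z)|\le|z+i|$ and $|F(\xi)|^2=1+\Psi(\xi)$. Moreover, $\mathcal D_{[0,\infty)}(f)=\int_0^\infty|\nabla f|^2$. Let $\kappa$ be the outer function with boundary modulus $(1+\Psi)^{1/2}$. For a standard Cauchy variable $\Theta$, this means
\[
\log|\kappa(z)|=\tfrac12\,\E\log\{1+\Psi(\xi+y\Theta)\}.
\]
The function $\log|F(z)/(z+i)|$ is subharmonic and bounded above, and $z+i$ is outer. Hence $|F|\le|\kappa|$.

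For the reverse inequality, put $\Psi_0(y)=\pi_0y^2+\int\min(1,yu)^2\nu(du)$. Then
\[
\Psi(\xi+y\Theta)\le2\Psi(\xi)+2\Psi(y\Theta)\le2\Psi(\xi)+8(1+\Theta^2)\Psi_0(y).
\]
Jensen's inequality and $\E(1+\Theta^2)^{1/4}<\infty$ give
\[
|\kappa(z)|^2\le\big(\E\{1+\Psi(\xi+y\Theta)\}^{1/4}\big)^4\lesssim1+\Psi(\xi)+\Psi_0(y).
\]
We also have $|e^{izu}-1|\ge1-e^{-yu}\ge\min(1,yu)/2$ and $|e^{i\xi u}-1|\le2|e^{izu}-1|$. Thus $|\kappa|\lesssim|F|$.

The corona theorem applied to $F/\kappa$ gives a bounded analytic $B$ with $B\cdot F=\kappa$. The function $aB/\kappa$ is bounded and analytic, and its boundary values are square integrable by \eqref{e:test1}. By the Paley--Wiener theorem it equals $\int_0^\infty q(x)e^{izx}dx$, where $\int_0^\infty|q|^2\lesssim\mathcal V(a)$. For $f(x)=e^{izx}$ with $y>0$ we have $\nabla f(x)=e^{izx}F(z)$, and so
\[
\sum_ja_jf(s_j)=a(z)=\int_0^\infty q(x)\cdot\nabla f(x)\,dx .
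\]
The outer expressions are continuous and linear in $f\in H^1[0,\infty)$, and these exponentials span a dense subspace. They therefore agree for all $f$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:outage}]
Among the functions that agree with $f$ on a non-empty $\Ob_0$, consider the one that is linear on the gaps and constant on each side of the convex hull. It minimizes both the supremum norm and the Dirichlet integral. Hence
\begin{equation}\label{e:trace}
\|\Pi_0f\|^2\asymp\max_{\Ob_0}f^2+\int_{\Ob_0}f'^2+\sum_{(x,x+u)}\frac{(f(x+u)-f(x))^2}u,
\end{equation}
where the sum runs over the outages whose closure lies in $[0,1]$. By stationarity, the pairs $(x,u)$ of starting points and lengths have intensity $dx\,\Lambda(du)$. The last two terms of \eqref{e:trace} therefore have expectation $\mathcal D_{[0,1]}(f)-\int_0^1f^2$.

To handle the first term, cut $\R$ into half-open unit intervals with an independent uniform offset. Mark the first point of $\mathcal S$ in each interval that meets $\mathcal S$. The marks form a stationary point process with intensity $c\in(0,1]$, and at most two lie in $[0,1]$. Thus $c\int_0^1f^2\le2\E\max_{\Ob_0}f^2$, and
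\begin{equation}\label{e:low}
\mathcal D_{[0,1]}(f)\lesssim\En(f).
\end{equation}
Conversely, let $f\in H^1(\R)$, and let $\tilde f$ agree with $f$ on $\mathcal S$ and be linear on all outages. Every point of $\Ob_0$ is within distance one of a mark. So $\max_{\Ob_0}f^2\le2\sum_{\text{marks }x}f(x)^2+2\int_\R\tilde f'^2$. Taking expectations gives
\begin{equation}\label{e:up}
\En(f|_{[0,1]})\lesssim\mathcal D_\R(f).
\end{equation}

By \eqref{e:up}, $d(\sum_ja_jK_{s_j})^2\gtrsim\mathcal V(a)$ for all $s_j\in[0,1]$. In particular, $d(K_t)=\infty$ for every $t$ if \eqref{e:test1} fails.

Assume now \eqref{e:test1}. Let $\chi$ be a Lipschitz function equal to one on $[0,2/3]$ and to zero on $[3/4,\infty)$. Splitting the $\nu$-integral at $u=1/4$ and using $\int u^2\nu(du)\le1$ gives $\mathcal D_{[0,\infty)}(\chi f)\lesssim\mathcal D_{[0,1]}(f)$. Lemma \ref{l:half} and \eqref{e:low} yield $d(\sum_ja_jK_{s_j})^2\lesssim\mathcal V(a)$ when all $s_j$ lie in $[0,2/3]$. The form $\mathcal D_{[0,1]}$ is invariant under reflection, so the same holds on $[1/3,1]$.

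On each of these two intervals, the covariance of $G$ is therefore bounded above and below by multiples of that of the stationary Gaussian process $Y$ with spectral density $1/(1+\Psi)$. The canonical metric of $Y$ is a multiple of $\varrho(s-t)$. By the Dudley--Fernique theorem \citep[Chapter 6]{mr}, $Y$ is bounded on an interval if and only if \eqref{e:test2} holds, and it is then continuous. By (G3), the same is true of $G$.
\end{proof}

\end{document}
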